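# MINIMAX REGRET FOR LEARNING STACKELBERG EQUILIBRIA FROM MULTI-OBJECTIVE PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An authority that sets incentives for competing agents can often measure the consequences of a policy, but must learn from comparisons how to weigh them. A recent model treats this as a Stackelberg game with $m$ kernel-regular objectives, an unknown linear trade-off and inexact followers. Its best known regret bound is $\tilde O(m\sqrt{\kappa\gamma_TT})$, where $\gamma_T$ is the information gain and $\kappa$ is exponential in the range of the cost. We show that the costs of learning the trade-off and learning the objectives add rather than multiply, and we remove $\kappa$. For Matérn-$\nu$ objectives of bounded total norm on $[0,1]^p$ and follower error $\eta$, the minimax regret is

$$\tilde\Theta\Big(\sqrt{T\min\{m,\;T^{p/(2\nu+2p)}\}}+T^{1-\nu/p}+\eta T\Big),$$

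uniformly in $T$, $m$ and $\eta$. With accurate followers, this is polynomially smaller than $\sqrt{\gamma_TT}$ however many objectives there are. The last policy-response pair of our algorithm is an approximate Stackelberg equilibrium.

## 1 Introduction

Taxes, tolls and subsidies act through the equilibrium of the agents who face them. Their effects, such as emissions and prices, can usually be measured. The weights that turn these measurements into a social cost are harder to obtain, and may be accessible only by asking which of two outcomes was better.

Anonymous (2027) formalized this problem, extending the scalar-feedback Stackelberg model of Maddux et al. (2025). After each round, the leader sees $m$ objective values at an approximate follower equilibrium and one comparison with the previous round. Their Theorem 3.4 gives regret $\tilde O(m\sqrt{\kappa\gamma_TT})$ when the follower error is of order $T^{-1/2}$. It multiplies the confidence radius of the trade-off by the uncertainty about the objectives, and no lower bound accompanies it.

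Parts of the problem are understood separately. Preference-only kernel methods attain $\tilde O(\sqrt{\gamma_TT})$ (Kayal et al., 2025), which is also the optimal order under noisy scalar feedback (Ma & Scarlett, 2026). With known features, linear dueling bandits admit regret $\tilde O(m\sqrt T)$ plus a term polynomial in $\kappa$ (Di et al., 2024; Zhang et al., 2026), and $\sqrt m$ dependence is possible for finite action sets (Saha, 2021). Chen et al. (2025) avoid exponential dependence on the reward range in a sample complexity bound. With a known trade-off and exact followers, the problem reduces to noise-free optimization, whose rate for Matérn kernels with $\nu<p$ is $T^{1-\nu/p}$ (Bull, 2011; Iwazaki, 2025). For misspecified scalar feedback, Maran & Szepesvári (2026) obtain $\tilde O(\sqrt{\gamma_TT}+\eta T)$ under local spectral conditions. Wang et al. (2023) study linear rewards whose features are partly revealed after acting. These results leave open the following question.

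*What is the smallest regret attainable when the objective maps and the trade-off are both unknown and the followers are inexact?*

Our contributions are as follows.

- In Section 3, Theorem 3.5 bounds the regret for arbitrary kernels by a sum of separate terms, none of which contains $\kappa$. The cost of the trade-off is governed by an *effective number of objectives* $d_T(f)\le m$, which the leader need not know.
- In Section 4, Theorem 4.1 shows that regret of order $\sqrt{d_T(f)T}$ is unavoidable in every game. Proposition 4.2 determines the worst case of $d_T(f)$ for every kernel.
- Theorem 4.3 determines the minimax regret for all Matérn kernels up to logarithms. For $p=3$, $\nu=5/2$ and $\eta\le T^{-1/2}$, the earlier rate $T^{11/16}$ improves to $T^{1/2}$ for fixed $m$, and to $T^{7/11}$ uniformly over all $m$.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|u\|_V^2=u^\top Vu$, and $\lambda_i(\cdot)$ is the $i$-th largest eigenvalue. We write $\mathrm s(z)=1/(1+e^{-z})$. Tildes hide powers of $\log(GT/\delta)$, with $G$ defined below and $\delta$ the failure probability. All selections are taken to be measurable.

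## 2 Problem Setup

We use the model of Anonymous (2027). The leader acts in a compact set $\Pi\subset\mathbb R^p$. Each action $\pi$ induces a concave, strongly monotone follower game with unique Nash equilibrium $x^\star(\pi)$. In round $t$, the leader announces $\pi^t$, and the followers return $x^t$ after $K$ iterations of a solver.

**Assumption 2.1** (Lower-level approximation). The response $x^t$ is determined by $\pi^1,\dots,\pi^t$ and the followers' private randomness. Conditionally on the past and on $\pi^t$, it satisfies $\mathbb E\|x^t-x^\star(\pi^t)\|^2\le CK^{-c}$.

This makes two features of the original protocol explicit: the guarantee applies to each call of the solver, and the solver does not receive the preference labels.

### 2.1 Information structure and regularity

**Assumption 2.2** (Leader cost). The cost is $J(\pi,x)=\langle\theta^\star,\varphi(\pi,x)\rangle$, where $\|\theta^\star\|\le1$ and $\varphi$ is $L_\varphi$-Lipschitz in $x$. For known kernels with $k_j(\pi,\pi)\le1$, the map $f(\pi)=\varphi(\pi,x^\star(\pi))$ belongs to
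$$\mathcal F=\{g:\Pi\to\mathbb R^m:\ \|g_j\|_{k_j}\le B_j\text{ for all }j\}.$$

**Assumption 2.3** (Leader feedback). The leader observes $\tilde f^t=\varphi(\pi^t,x^t)$. For $t\ge2$ it also observes $y^t\sim\mathrm{Bernoulli}(\mathrm s(\langle\theta^\star,\Delta^t\rangle))$, drawn with fresh randomness, where $\Delta^t=\tilde f^{t-1}-\tilde f^t$.

A general bound $\|\theta^\star\|\le S$ reduces to this case on multiplying $\varphi$ by $S$. Set
$$B=\max_jB_j,\qquad G=\max\Big\{1,\big(\textstyle\sum_jB_j^2\big)^{1/2}\Big\},\qquad\eta=L_\varphi\sqrt{CK^{-c}}.$$
Then $\|g(\pi)\|\le G$ for $g\in\mathcal F$, and $\tilde f^t-f(\pi^t)$ has conditional mean square at most $\eta^2$. Let $H=G$ if the kernels coincide, and $H=G\sqrt m$ otherwise. Let $\gamma_T\ge1$ bound the maximum information gain of each $k_j$ at unit regularization.

### 2.2 Learning objective

Write $J(\pi)=\langle\theta^\star,f(\pi)\rangle$, let $\pi^\star$ be a minimizer, and set $r(\pi)=J(\pi)-J(\pi^\star)$. The realized and equilibrium regrets are
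$$R^T=\sum_{t=1}^T\big(J(\pi^t,x^t)-J(\pi^\star)\big),\qquad R_e^T=\sum_{t=1}^Tr(\pi^t).$$
We measure the two learning tasks by separate quantities.

**Definition 2.4** (Effective number of objectives). Let $\Sigma_\mu$ be the covariance of $f(\pi)$ under $\pi\sim\mu$. With the supremum over finitely supported $\mu$, set
$$d_T(f)=\sup_\mu\sum_{i=1}^m\min\{1,T\lambda_i(\Sigma_\mu)\}.$$

**Definition 2.5** (Recovery profile). Numbers $\Lambda\ge1$ and $w_1,\dots,w_T\ge0$ form a recovery profile if, for each $n\le T$, every nonempty $A\subseteq\Pi$ has a subset $Z$ of at most $n$ points such that
$$\sup_A\|g-g'\|\le w_n+\Lambda\max_Z\|g-g'\|\qquad\text{for all }g,g'\in\mathcal F.$$

Finally, let $N$ be such that each set $g(\Pi)$, $g\in\mathcal F$, contains a $1/T$-net of itself with at most $N$ points. The next result shows that these definitions impose no further assumption.

**Proposition 2.6.**

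(a) For arbitrary kernels, one may take $\Lambda=2\sqrt{m\gamma_T}$, $w_n=4B\sqrt{m\gamma_T/n}$ and $N=(1+2GT)^m$.

(b) For a common Matérn-$\nu$ kernel on $[0,1]^p$, one may take $\Lambda=O(1)$, $w_n=O(Gn^{-\nu/p})$ and $\log N=O(\log(2GT))$. The constants depend only on the kernel and $p$.

## 3 Learning Stackelberg equilibria

We eliminate actions in phases of decreasing tolerance $b$, as in design-based bandit algorithms (Lattimore et al., 2020; Camilleri et al., 2021). The difficulty is that the leader can only choose a comparison vector approximately. Treating this error as misspecification would magnify it by as much as $\sqrt m$. We avoid this by adapting the design to the *realized* vectors.

Let $\ell$ be the least odd integer with $\ell\ge8\log(8GT/\delta)$, and set
$$\ell'=\tfrac{\ell+1}2,\qquad\beta_\star=(2+\log\ell)\sqrt{2(\ell+\log N)},\qquad b_{\min}=32\Lambda\eta+8/T.$$
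The algorithm uses four subroutines. If a prescribed choice does not exist, an arbitrary one is made.

**Fit$(A,b)$.** Take the least $n$ with $w_n\le b/8$. If there is none, play in $A$ until round $T$. Otherwise, announce each point of the corresponding set $Z\subseteq A$ a total of $\ell$ times in a row. Choose $g\in\mathcal F$ such that each $g(z)$, $z\in Z$, is within $2\eta$ of a majority of the observations at $z$. Return the map $\hat f$ obtained by rounding $g$ to its $1/T$-net. It takes at most $N$ values.

**Probe$(\pi,\pi')$.** Announce $\pi,\pi',\pi,\pi',\dots$ for $2\ell$ rounds, which gives $\ell$ disjoint duels. Without using the labels, select $\ell'$ duels whose vectors $\Delta^t$ are pairwise within $8\eta$. Let $y_{(1)},\dots,y_{(\ell')}$ be their labels. Return the vector $v$ and label $y$ of the first selected duel, together with
$$Y=\sum_{j\le\ell',\ j\text{ odd}}\frac2j\prod_{i\le j}(2y_{(i)}-1).$$
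This applies the classical product estimator of powers of a mean (Halmos, 1946) to the power series of the logit.

**Design$(\mathcal P,b,\beta)$.** Here $\mathcal P$ is a set of action pairs. After the probes of this call have returned $v_1,\dots,v_n$, define
$$\omega_n(u)=\min_{a\in\mathbb R^n}\Big\{\beta\|a\|+\Big\|u-\sum_ia_iv_i\Big\|\Big\}.\tag{1}$$
While some $(\pi,\pi')\in\mathcal P$ has $\omega_n(\hat f(\pi)-\hat f(\pi'))>3b$, probe such a pair. The choice ignores the labels. Criterion (1) balances noise against bias as in optimal recovery (Donoho, 1994).

**Localize.** This step finds a set of actions on which comparisons are not saturated. Set $b=2^{-6}$ and $\hat f=\mathrm{Fit}(\Pi,b)$. For $\|\theta\|\le1$, define
$$\hat r_\theta(\pi)=\langle\theta,\hat f(\pi)\rangle-\min_{\pi'}\langle\theta,\hat f(\pi')\rangle.$$
Group the actions by $\lfloor\hat r_\theta/b\rfloor$, and represent each group by one of its minimizers of $\hat r_\theta$. Write $\bar\pi$ for the representative of $\pi$, and $\pi_0$ for that of group zero. The *batch at $\theta$* consists of Design$(\{(\pi,\bar\pi):\pi\in\Pi\},b,b)$, followed by one probe $(\bar\pi,\pi_0)$ per group. Let
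$$n_1=35H^2/b^2,\qquad\varepsilon_0=b^2/36,\qquad\alpha=\varepsilon_0/(9G^2n_1),\qquad M=\lceil1/(\alpha\varepsilon_0)\rceil.$$
A *run* starts at $\theta_1=0$. For $j=1,\dots,M$, it plays the batch at $\theta_j$ and takes a projected GLMtron step (Kakade et al., 2011) on that batch:
$$\theta_{j+1}=\mathrm{Proj}_{\|\theta\|\le1}\Big(\theta_j-\alpha\sum_i\big(\mathrm s(\langle\theta_j,v_i\rangle)-y_i\big)v_i\Big).\tag{2}$$
The run outputs $\{\pi:\mathrm s(\hat r_{\theta_j}(\pi))\le\frac12+3b\}$ for a uniformly drawn $j\le M$. Localize performs $\ell$ runs and returns the actions contained in a majority of their outputs.

> **Algorithm 1** Elimination with realized comparisons (stopped after round $T$)
>
> 1. Set $A\leftarrow$ Localize and $b\leftarrow2^{-6}$.
> 2. While $b\ge b_{\min}$:
>    - Set $\hat f\leftarrow$ Fit$(A,b)$. Pick $\pi_0\in A$ and run Design$(A\times\{\pi_0\},b,\beta_\star)$.
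>    - For each value $u=\hat f(\pi)-\hat f(\pi_0)$, $\pi\in A$, fix a minimizer $a$ in (1) and set $\hat J(\pi)=\sum_ia_iY_i$.
>    - Set $A\leftarrow\{\pi\in A:\hat J(\pi)\le\min_A\hat J+10b\}$ and $b\leftarrow b/2$.
> 3. Announce any action of $A$ in all remaining rounds.

### 3.1 Regret analysis

The analysis uses four lemmas, proved in Appendix B. Call an observation *accurate* if it is within $2\eta$ of $f(\pi^t)$. Call a duel of $(\pi,\pi')$ accurate if its vector is within $4\eta$ of $f(\pi)-f(\pi')$. A *block* is either a probe or the $\ell$ repetitions of one point in Fit. It is *clean* if a majority of its duels, or observations, are accurate. Let $\mathcal E$ be the event that all completed blocks are clean.

**Lemma 3.1** (Feature recovery). We have $\mathbb P(\mathcal E)\ge1-\delta/8$. Let $b\ge b_{\min}$. While all blocks are clean, Fit$(A,b)$ satisfies $\sup_A\|\hat f-f\|\le b/4$. Moreover, every vector selected in a probe of $\pi,\pi'\in A$ is within $b/2$ of $f(\pi)-f(\pi')$ and within $b$ of $\hat f(\pi)-\hat f(\pi')$.

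**Lemma 3.2** (Design size). Suppose that all blocks so far are clean and that a call of Design with $\beta\ge b\ge b_{\min}$ has completed $n$ probes. Then $D=nb^2/\beta^2$ satisfies $D\le32H^2/b^2$. If $\beta\ge1$, then also $D\le2\ell\,d_T(f)$.

For the next two lemmas, assume $T\ge1000$ and
$$\eta\max\{\Lambda,H\}\le10^{-6}.\tag{3}$$
These conditions imply $b_{\min}<2^{-6}$. Let $n_0=\#\{n\le T:w_n>2^{-9}\}$.

**Lemma 3.3** (Localization). On $\mathcal E$, Localize uses $O(\ell n_0+\ell^2G^2H^4)$ rounds. On $\mathcal E$, outside an event of probability $\delta/8$, any set $A$ that it returns satisfies $\pi^\star\in A$ and $\sup_Ar\le1$.

**Lemma 3.4** (Preference confidence). On $\mathcal E$, outside an event of probability $\delta/4$, every completed phase that starts with $\sup_Ar\le64b$ satisfies
$$|\hat J(\pi)-J(\pi)+J(\pi_0)|\le5b\qquad\text{for all }\pi\in A.$$

**Theorem 3.5** (Regret bound). Let Assumptions 2.1–2.3 and condition (3) hold. For a universal constant $C_0$, define
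$$\mathcal R=C_0\Big[\underbrace{\ell\log\ell\,\sqrt{(\ell+\log N)\,d_T(f)\,T}}_{\text{(I) trade-off}}+\underbrace{\ell\sum_{n\le T}w_n}_{\text{(II) feature map}}+\underbrace{\Lambda\eta T}_{\text{(III) inexactness}}+\underbrace{\ell Gn_0+\ell^2G^3H^4}_{\text{initialization}}\Big].$$
With probability at least $1-\delta$, Algorithm 1 satisfies
$$R_e^T\le\mathcal R,\qquad r(\pi^T)\le\mathcal R/T,\qquad R^T\le\mathcal R+\eta T+\eta\sqrt{2T/\delta}.$$

Terms (II) and (III) contain no confidence radius for $\theta^\star$. Condition (3) excludes only a regime in which a trivial bound suffices: if it fails, every policy has
$$R_e^T\le2GT=O\big(G\max\{\Lambda,H\}\,\eta T\big).\tag{4}$$

**Corollary 3.6** (Arbitrary kernels). Under Assumptions 2.1–2.3 alone, with probability at least $1-\delta$,
$$R_e^T=\tilde O\Big(G^4\big[m\sqrt T+\sqrt{m\gamma_T}\,(B\sqrt T+\eta T)\big]\Big)$$
and $R^T\le R_e^T+\eta T+\eta\sqrt{2T/\delta}$.

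In the same notation, Theorem 3.4 of Anonymous (2027) with unit regularization gives
$$\tilde O\Big(\sqrt\kappa\,\big[m\sqrt T+m\sqrt{\gamma_T}\,(B\sqrt T+\eta T/\sqrt\delta)\big]\Big),\qquad\sqrt\kappa\ge e^{G-1}.$$
Even this coarse corollary therefore replaces an exponential factor by a polynomial one, and saves $\sqrt m$ in the kernel terms.

Recall that $(\pi,x)$ is an $\epsilon$-Stackelberg equilibrium if no follower gains more than $\epsilon$ by deviating and $J(\pi,x)\le J(\pi^\star)+\epsilon$.

**Corollary 3.7** (Last-iterate equilibrium). In the setting of Theorem 3.5, suppose that the follower utilities are $L_U$-Lipschitz in $x$. With probability at least $1-\delta$, the pair $(\pi^T,x^T)$ is an $\epsilon$-Stackelberg equilibrium for
$$\epsilon=\mathcal R/T+\max\{L_\varphi,2L_U\}\sqrt{2CK^{-c}/\delta}.$$

## 4 Optimality

We first show that term (I) has the right dependence on the game. The result is a counterpart, for consecutive comparisons, of the effective-dimension lower bound of Ma & Scarlett (2026).

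**Theorem 4.1** (Price of the trade-off). Fix a game with exact followers. For every policy, even one that knows $f$, there is $\theta^\star$ with $\|\theta^\star\|\le1$ such that $\mathbb ER^T\ge\sqrt{d_T(f)T}/1152$.

For the rest of this section, the objectives share a kernel $k$, and $B_j=G/\sqrt m$ with $G\ge1$. Let $\Gamma_\mu$ be the covariance operator of $k(\pi,\cdot)$ under a finitely supported $\mu$. Define
$$\lambda_n^\star=\sup_\mu\lambda_n(\Gamma_\mu),\qquad d_T^\star=\max_{1\le n\le m}\min\{n,\ G^2T\lambda_n^\star\}.$$

**Proposition 4.2.** For every kernel, $d_T^\star/2\le\sup_{f\in\mathcal F}d_T(f)\le2d_T^\star$. For the Matérn-$\nu$ kernel on $[0,1]^p$, this supremum has order $\min\{m,(G^2T)^{p/(2\nu+2p)}\}$.

In a scalar kernel bandit, the $n$-th direction matters once $G^2T\lambda_n^\star\ge1$. Here it matters only once $G^2T\lambda_n^\star\ge n$. The reason is that all $n$ competing directions must be present in the single observed map $f$, so they share its norm budget.

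Let $\mathfrak R_T$ be the infimum over policies of the largest $\mathbb ER^T$ over all instances satisfying Assumptions 2.1–2.3 with the given $k$, $m$, $G$ and $\eta$.

**Theorem 4.3** (Minimax regret). Let $k$ be a Matérn kernel of smoothness $\nu>0$ on $[0,1]^p$, and set
$$\Psi=\sqrt{T\min\{m,(G^2T)^{p/(2\nu+2p)}\}}+GT^{1-\nu/p}+\eta T.$$
With constants depending only on $k$ and $p$:

(a) $\mathfrak R_T=\Omega(\Psi)$.

(b) If $G\eta$ is below a positive constant, then $\mathfrak R_T=\tilde O(\Psi+G^7+G^{1+p/\nu})$.

For each fixed $G$, we have $\mathfrak R_T=\tilde\Theta(\Psi)$ uniformly over all $T$, $m$ and $\eta$. The term $\eta T$ carries no logarithmic factor.

Thus, for fixed $G$, sublinear regret is attainable exactly when $\eta\to0$, so $K$ may grow arbitrarily slowly. By Corollary 3.7, an $\epsilon$-Stackelberg equilibrium is reached with
$$T=\tilde O\big(\epsilon^{-2}\min\{m,\epsilon^{-2p/(2\nu+p)}\}+\epsilon^{-p/\nu}\big),\qquad K=O\big((\delta\epsilon^2)^{-1/c}\big).$$
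This inner loop is shorter by a factor $T^{1/c}$ than the one in Corollary 3.5 of Anonymous (2027).

## 5 Conclusion

Learning the trade-off and learning the objective maps contribute separately to the leader's regret. For Matérn objectives of bounded total norm, our bounds agree up to logarithms in the horizon, the number of objectives and the follower error.

The initialization cost is polynomial in $G$, but we do not claim that it is optimal. For general kernels, the trade-off bounds differ by $\sqrt{\log N}$ and logarithmic factors, and we have no matching lower bound for term (II). The guarantees are statistical: Fit and Design involve global searches, and their efficient implementation remains open.

## A Recovery Profiles: Proof of Proposition 2.6

**(a)** Given points $z_1,\dots,z_n$, write $\phi_j(\pi)=k_j(\pi,\cdot)$. The posterior variance
$$\sigma_{j,n}^2(\pi)=\Big\langle\phi_j(\pi),\Big(I+\sum_{i\le n}\phi_j(z_i)\otimes\phi_j(z_i)\Big)^{-1}\phi_j(\pi)\Big\rangle$$
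is nonincreasing in $n$. It satisfies $\sum_{i\le n}\sigma_{j,i-1}^2(z_i)\le2\gamma_T/\log2\le3\gamma_T$ (Srinivas et al., 2010, Lemmas 5.3–5.4). Choose each $z_i\in A$ so that $\sum_j\sigma^2_{j,i-1}(z_i)$ is at least $3/4$ of its supremum over $A$. Then $\sup_A\sum_j\sigma_{j,n}^2\le4m\gamma_T/n$.

Let $g$ be a difference of two members of $\mathcal F$. Cauchy–Schwarz gives
$$g_j(\pi)^2\le\Big(\|g_j\|_{k_j}^2+\sum_ig_j(z_i)^2\Big)\sigma_{j,n}^2(\pi)\le\big(4B^2+n\max_Z\|g\|^2\big)\sigma_{j,n}^2(\pi).$$
Summing over $j$ proves the profile. The value of $N$ is the volumetric packing bound for a ball of radius $G$.

**(b)** We use local polynomials, as in smooth bandit optimization (Liu et al., 2021). Each $g$ in the Matérn RKHS has an extension to $\mathbb R^p$, linear in $g$, whose Fourier transform satisfies
$$\int|\hat g(\xi)|^2(1+\|\xi\|^2)^{\nu+p/2}\,d\xi=O(\|g\|_k^2).$$
Conversely, this integral bounds $\|g\|_k^2$ up to a constant for any extension (Wendland, 2005, Chapter 10).

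Let $q=\lfloor\nu\rfloor$, and partition $\Pi$ into cubes of side $\varrho$. On each cube, modify the Fourier inversion formula for $g$ by dropping the frequencies $\|\xi\|>1/\varrho$ and replacing each remaining exponential by its degree-$q$ Taylor polynomial at the center. This defines a piecewise polynomial $Pg$ whose coefficients are bounded linear functionals of $g$. Since $0<\nu<q+1$, Cauchy–Schwarz gives
$$\|g-Pg\|_\infty\le O(\|g\|_k)\Big(\int\frac{\min\{1,\varrho\|\xi\|\}^{2q+2}}{\|\xi\|^{2\nu+p}}\,d\xi\Big)^{1/2}=O(\varrho^\nu\|g\|_k).\tag{5}$$

Let $s_0=\binom{p+q}p$. In each cube that meets $A$, consider the vectors of monomials of degree at most $q$ evaluated at points of $A$. Choose among them a basis of their span whose absolute determinant is at least half the supremum. This is a barycentric spanner (Awerbuch & Kleinberg, 2008): by Cramer's rule, every such vector is a combination of the chosen ones with coefficients in $[-2,2]$.

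Let $Z$ collect the chosen points, so $|Z|\le s_0\varrho^{-p}$. Applying (5) coordinatewise to a difference $g$ of members of $\mathcal F$ gives $\sup\|g-Pg\|=O(G\varrho^\nu)$. Hence
$$\sup_A\|g\|\le2s_0\max_Z\|g\|+(2s_0+1)\,O(G\varrho^\nu).$$
For $n\ge s_0$, take $1/\varrho=\lfloor(n/s_0)^{1/p}\rfloor$. For $n<s_0$, take $w_n=2G$.

Finally, let $\nu'=\min\{1,\nu/2\}$. Fourier inversion and the bound $|e^{it}-1|\le2|t|^{\nu'}$ give $\|g(\pi)-g(\pi')\|=O(G\|\pi-\pi'\|^{\nu'})$ for $g\in\mathcal F$. The image of a grid of size polynomial in $GT$ is therefore a $1/T$-net. ∎

## B Regret Analysis: Proofs

Within one batch or one call of Design, neither the actions nor the responses depend on the labels drawn there. Conditionally on the earlier history and on those actions and responses, these labels are therefore independent, with the probabilities in Assumption 2.3. We call this *conditioning on the design*.

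Writing the second norm in (1) as a maximum over the unit ball and applying the minimax theorem gives
$$\omega_n(u)=\max\Big\{\langle\zeta,u\rangle:\ \|\zeta\|\le1,\ \sum_{i\le n}\langle\zeta,v_i\rangle^2\le\beta^2\Big\}.\tag{6}$$

### B.1 Proof of Lemma 3.1

The error of an observation has conditional mean square at most $\eta^2$, and that of a duel at most $4\eta^2$. By Markov's inequality, each is inaccurate with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, a block fails to be clean with probability at most $e^{-\ell/8}\le\delta/(8T)$. There are at most $T$ blocks.

If the blocks are clean, $f$ is a feasible choice in Fit. Two majorities intersect, so the chosen $g$ satisfies $\max_Z\|g-f\|\le4\eta$. Thus
$$\sup_A\|\hat f-f\|\le b/8+4\Lambda\eta+1/T\le b/4.$$
In a clean probe, the accurate duels provide a feasible selection, and every feasible selection contains an accurate duel. Each selected vector is therefore within $12\eta\le b/2$ of $f(\pi)-f(\pi')$. The last claim follows from the triangle inequality. ∎

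### B.2 Proof of Lemma 3.2

Assume $n\ge1$, and let $V_i=I+\beta^{-2}\sum_{j\le i}v_jv_j^\top$. We bound $\log\det V_n$ from both sides. The lower bound follows the eluder argument of Russo & Van Roy (2013).

When the $i$-th pair is chosen, (6) supplies $\zeta$ with $\|\zeta\|_{V_{i-1}}^2\le2$ and $\langle\zeta,\hat f(\pi)-\hat f(\pi')\rangle>3b$. By Lemma 3.1, $\langle\zeta,v_i\rangle>2b$, and so $\|v_i\|^2_{V_{i-1}^{-1}}>2b^2$. Since $\log(1+2x)\ge x$ on $[0,1]$,
$$\log\det V_n\ge n\log(1+2b^2/\beta^2)\ge D.$$

Now write $v_i=u_i+e_i$, where $u_i$ is the true feature difference of the pair and $\|e_i\|\le b/2$. Let $\mu$ be the empirical distribution of the $2n$ probed actions. Then $\sum_iu_iu_i^\top\preceq4n\Sigma_\mu$, and hence
$$V_n\preceq I+8n\beta^{-2}\Sigma_\mu+2\beta^{-2}\sum_ie_ie_i^\top.$$
The last matrix has trace at most $D/2$, so it raises the log-determinant by at most $D/2$. Combining the two bounds absorbs the follower error:
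$$D\le2\log\det(I+8n\beta^{-2}\Sigma_\mu).\tag{7}$$

If $\beta\ge1$, then $8n\beta^{-2}\le T$, because each probe takes $2\ell$ rounds. Also $\log(1+T\lambda)\le\ell\min\{1,T\lambda\}$ for $0\le\lambda\le G^2$. Hence $D\le2\ell\,d_T(f)$.

For the first claim, we show that $\operatorname{tr}\Sigma_\mu^{1/2}\le H$. In general, $\operatorname{tr}\Sigma_\mu^{1/2}\le\sqrt{m\operatorname{tr}\Sigma_\mu}\le G\sqrt m$. For a common kernel, define $Fg=(\langle f_j,g\rangle_k)_{j\le m}$. Then
$$\Sigma_\mu=F\Gamma_\mu F^*,\qquad\|F\|_{\rm HS}\le G,\qquad\operatorname{tr}\Gamma_\mu\le1.\tag{8}$$
So $\operatorname{tr}\Sigma_\mu^{1/2}$, the nuclear norm of $F\Gamma_\mu^{1/2}$, is at most $\|F\|_{\rm HS}\|\Gamma_\mu^{1/2}\|_{\rm HS}\le G$. Applying $\log(1+x)\le\sqrt x$ in (7) now gives $D\le2\sqrt{8D}\,H/b$, that is, $D\le32H^2/b^2$. ∎

### B.3 Proof of Lemma 3.3

Here $b=2^{-6}$. While the blocks are clean, Lemma 3.2 shows that a batch has at most $32H^2/b^2+2G/b+1\le n_1$ probes, each with $\|v_i\|\le3G$. Localize therefore takes at most $\ell(n_0+1)+2\ell^2Mn_1$ rounds, which is the stated order.

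For the batch at $\theta_j$, define
$$z_i=\langle\theta^\star,v_i\rangle,\qquad\hat z_i=\langle\theta_j,v_i\rangle,\qquad Q_j=\sum_i\big(\mathrm s(\hat z_i)-\mathrm s(z_i)\big)^2.$$

*Step 1: most iterates have small $Q_j$.* Let $I_j$ indicate that this batch ends by round $T$ with all blocks so far clean, and put $I_0=1$. Condition on the design of the batch, which determines $I_j$, and suppose $I_j=1$.

Since $\mathrm s$ is increasing and $\frac14$-Lipschitz, the mean of the sum in (2) has inner product at least $4Q_j$ with $\theta_j-\theta^\star$. The second moment of that sum is at most $9G^2n_1(Q_j+1/4)$. Projection is nonexpansive and $I_j\le I_{j-1}$, so
$$\mathbb E\big[I_j\|\theta_{j+1}-\theta^\star\|^2\big]\le\mathbb E\big[I_{j-1}\|\theta_j-\theta^\star\|^2\big]-7\alpha\,\mathbb E[I_jQ_j]+\alpha\varepsilon_0/4.$$
Summing gives $M^{-1}\sum_j\mathbb E[I_jQ_j]\le5\varepsilon_0/28$. This holds conditionally on all earlier runs. The drawn index therefore has $I_jQ_j>\varepsilon_0$ with conditional probability at most $1/4$. By Azuma–Hoeffding, this happens in a majority of the runs with probability at most $e^{-\ell/8}\le\delta/8$.

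*Step 2: small $Q_j$ gives a correct output.* Suppose $I_j=1$ and $Q_j\le b^2/36$, and write $\theta=\theta_j$. Every probe in the Design part has $|\hat z_i|\le2b$ and $|\mathrm s(z_i)-\mathrm s(\hat z_i)|\le b/6$. Hence $|z_i|\le1$. Since $\mathrm s'\ge1/6$ on $[-1,1]$, these probes satisfy $\sum_i(z_i-\hat z_i)^2\le b^2$.

Both vectors $\pm(\theta^\star-\theta)/2$ are thus feasible in (6). The stopping rule gives
$$|\langle\theta^\star-\theta,\hat f(\pi)-\hat f(\bar\pi)\rangle|\le6b\qquad\text{for all }\pi\in\Pi.$$
It follows that $|J(\pi)-J(\bar\pi)|\le6b+b+b/2$. The values $z,\hat z$ of the probe $(\bar\pi,\pi_0)$ therefore satisfy $|J(\pi)-J(\pi_0)-z|\le8b$ and $|\hat r_\theta(\pi)-\hat z|\le2b$. Consequently,
$$\big|\mathrm s(J(\pi)-J(\pi_0))-\mathrm s(\hat r_\theta(\pi))\big|\le2b+b/6+b/2\le3b.\tag{9}$$

At $\pi=\pi^\star$, (9) shows that $\pi^\star$ belongs to the output. It also gives $\mathrm s(-r(\pi_0))\ge\frac12-3b$, so $r(\pi_0)\le18b$. For any $\pi$ in the output, (9) gives $\mathrm s(J(\pi)-J(\pi_0))\le\frac12+6b$, so $J(\pi)-J(\pi_0)\le36b$. Thus $r(\pi)\le54b<1$.

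If a majority of the outputs are correct, the majority vote contains $\pi^\star$, and each of its members lies in some correct output. ∎

### B.4 Proof of Lemma 3.4

Condition on the design of a completed phase. The $Y_i$ are independent, $|Y_i|\le2+\log\ell$, and there are at most $N$ fixed weight vectors $a$. By Hoeffding's inequality, all of them satisfy
$$\Big|\sum_ia_i(Y_i-\mathbb EY_i)\Big|\le\beta_\star\|a\|\tag{10}$$
except with probability $2e^{-\ell}\le\delta/(4T)$. There are at most $T$ phases.

It remains to bound the bias when the blocks are clean. Fix a probe. Let $z_{(i)}$ be the inner products of $\theta^\star$ with its selected vectors, and let $\tau_i=\tanh(z_{(i)}/2)=\mathbb E[2y_{(i)}-1]$. Since $|z_{(i)}|\le65b$, we have $|\tau_i|\le\rho:=33b<0.52$. The selection rule gives $|\tau_i-\tau_1|\le4\eta$. Now
$$\mathbb EY=\sum_{j\le\ell',\ j\text{ odd}}\frac2j\prod_{i\le j}\tau_i,\qquad\langle\theta^\star,v\rangle=\sum_{j\text{ odd}}\frac2j\tau_1^j.$$
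The terms with $j=1$ agree, and $|\prod_{i\le j}\tau_i-\tau_1^j|\le4\eta j\rho^{j-1}$ for $j\ge3$. Therefore
$$|\mathbb EY-\langle\theta^\star,v\rangle|\le\frac{8\eta\rho^2}{1-\rho^2}+\frac{\rho^{\ell'+1}}{1-\rho}\le12000\,\eta b^2+\frac1T.$$

The stopping rule gives $\|a\|\le3b/\beta_\star$. By Lemma 3.2 and $n\le T$,
$$\|a\|_1\le3\sqrt D\le\min\{17H/b,\ 3b\sqrt T\}.$$
Using (3) and $T\ge1000$, we obtain
$$\Big|\sum_ia_i\big(\mathbb EY_i-\langle\theta^\star,v_i\rangle\big)\Big|\le204000\,H\eta b+3b/\sqrt T\le b.$$
For $u=\hat f(\pi)-\hat f(\pi_0)$, this bound and (10) give
$$|\hat J(\pi)-\langle\theta^\star,u\rangle|\le\beta_\star\|a\|+\Big\|u-\sum_ia_iv_i\Big\|+b\le4b.$$
Replacing $\hat f$ by $f$ adds at most $b/2$. ∎

### B.5 Proof of Theorem 3.5

Since $R^T-R_e^T\le\sum_t\|\tilde f^t-f(\pi^t)\|$, we have $\mathbb ER^T\le\mathbb ER_e^T+\eta T$. Chebyshev's inequality for the conditionally centered sum gives $R^T-R_e^T\le\eta T+\eta\sqrt{2T/\delta}$ with probability at least $1-\delta/2$. It suffices to prove the other two claims with probability $1-\delta/2$.

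For $T<1000$, they follow from $r\le2G$. Otherwise, work on the events of Lemmas 3.1, 3.3 and 3.4, whose total failure probability is at most $\delta/2$.

After Localize, $\pi^\star\in A$ and $\sup_Ar\le64b$. By Lemma 3.4, a phase retains $\pi^\star$ and leaves only actions with $r\le20b\le64(b/2)$. Both properties therefore hold throughout.

Charge $2G$ for each round of Localize and $64b$ for each later round, using the current $b$. The charges dominate $r(\pi^t)$ and are nonincreasing. Hence both claims follow once we show that they sum to at most $\mathcal R$.

*Localization.* By Lemma 3.3, this costs $O(\ell Gn_0+\ell^2G^3H^4)$.

*Fitting.* Fit$(A,b)$ takes at most $\ell(1+\#\{n:w_n>b/8\})$ rounds. The dyadic values $b<8w_n$ sum to at most $16w_n$. The total charge is therefore $O(\ell+\ell\sum_nw_n)$.

*Comparisons.* Let $t_b\le T$ be the number of rounds spent in Design at tolerance $b$. Lemma 3.2, allowing for one unfinished probe, gives
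$$bt_b\le2\ell b+\min\{bT,\ 4\ell^2\beta_\star^2d_T(f)/b\}.$$
For any $X\ge0$, the sum of $\min\{bT,X/b\}$ over dyadic $b$ is at most $4\sqrt{XT}$. The total charge is $O(\ell+\ell\beta_\star\sqrt{d_T(f)T})$.

*Final rounds.* These cost at most $64b_{\min}T=O(\Lambda\eta T+1)$.

Adding the four contributions completes the proof. ∎

### B.6 Proof of Corollaries 3.6 and 3.7

For Corollary 3.6, use the profile in Proposition 2.6(a). If (3) fails, apply (4). Otherwise, $d_T(f)\le m$, $\sum_nw_n=O(B\sqrt{m\gamma_TT})$, and the initialization term is $X=\tilde O(GB^2m\gamma_T+G^7m^2)$. Since $R_e^T\le2GT$, we may replace $X$ by $\min\{X,2GT\}\le\sqrt{2GTX}$. This gives the claim. The bound on $R^T-R_e^T$ in B.5 did not use (3).

For Corollary 3.7, B.5 gives $r(\pi^T)\le\mathcal R/T$ with probability at least $1-\delta/2$. By Markov's inequality, $e=\|x^T-x^\star(\pi^T)\|\le\sqrt{2CK^{-c}/\delta}$ with probability at least $1-\delta/2$. Moving from $x^\star(\pi^T)$ to $x^T$ changes the leader's cost by at most $L_\varphi e$, and the gain from any unilateral deviation by at most $2L_Ue$. ∎

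## C Optimality: Proofs

### C.1 Proof of Theorem 4.1

Let $\mathbb P_0$ be the law of the interaction under $\theta^\star=0$. Let $\mu_0$ be the law under $\mathbb P_0$ of $\pi^t$ for a uniformly drawn $t\le T$, and let $\bar f$ be the mean of $f$ under $\mu_0$. Set
$$X=T\Sigma_{\mu_0},\qquad W=(I+X)^{-1},\qquad h=T\sup_\pi\|f(\pi)-\bar f\|_W^2.$$
Every $\mu$ satisfies $\operatorname{tr}(T\Sigma_\mu W)\le h$. In particular, $\operatorname{tr}(XW)\le h$. If $P$ is $T\Sigma_\mu$ with its eigenvalues capped at one, then
$$\operatorname{tr}P=\operatorname{tr}(PW)+\operatorname{tr}(PXW)\le2h.$$
Hence $d_T(f)\le2h$, and we may assume $h>0$.

Choose $u=f(\pi)-\bar f$ with $T\|u\|_W^2\ge h/2$, and set $\theta=-Wu/(12\|u\|_W)$. Then
$$\|\theta\|^2+\theta^\top X\theta=1/144,\qquad\theta^\top X\theta\le\|XW\|_{\rm op}/144\le h/144.$$
Let $Z\ge0$ be the regret of the action sequence evaluated at $\theta$. Comparison with the action $\pi$ gives $\mathbb E_0Z\ge T\|u\|_W/12\ge\sqrt{hT/2}/12$. By Cauchy–Schwarz,
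$$\operatorname{Var}_0Z\le T\theta^\top X\theta\le2(\mathbb E_0Z)^2.$$
The Paley–Zygmund inequality now gives $\mathbb P_0(Z\ge\mathbb E_0Z/2)\ge1/12$.

The divergence from Bernoulli$(1/2)$ to Bernoulli$(\mathrm s(z))$ is $\log\cosh(z/2)\le z^2/8$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac18\sum_{t\ge2}\mathbb E_0\langle\theta,\Delta^t\rangle^2\le\frac12\theta^\top X\theta\le\frac1{288}.$$
Pinsker's inequality bounds the total variation distance by $1/24$. Therefore $\mathbb E_\theta Z\ge\mathbb E_0Z/48\ge\sqrt{d_T(f)T}/1152$. ∎

### C.2 Proof of Proposition 4.2

In (8), split $\Gamma_\mu$ after its first $n$ eigenvalues. Then $\Sigma_\mu$ is a positive semidefinite matrix of rank at most $n$ plus one of trace at most $G^2\lambda^\star_{n+1}$. Weyl's inequality gives
$$d_T(f)\le n+G^2T\lambda^\star_{n+1}.\tag{11}$$
Take $n=\lfloor d_T^\star\rfloor$. If $n=m$, the upper bound is trivial. Otherwise, the definition of $d_T^\star$ forces $G^2T\lambda_{n+1}^\star\le d_T^\star$, so $d_T(f)\le2d_T^\star$.

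For the lower bound, take $n\le m$ functions $\psi_1,\dots,\psi_n$ of norm at most one. Set $f_j=G\psi_i/\sqrt m$ whenever $j\equiv i\pmod n$. Each function is used at least $m/(2n)$ times. If their covariance matrix under some $\mu$ is at least $\lambda I$, then $\Sigma_\mu$ has $n$ eigenvalues of size at least $G^2\lambda/(2n)$. Thus
$$d_T(f)\ge\min\{n,\ G^2T\lambda/2\}.\tag{12}$$
Taking the leading eigenfunctions of $\Gamma_\mu$, and then the supremum over $\mu$ and $n$, gives $d_T^\star/2$.

Now let $k$ be Matérn. The condition $Pg=0$ in (5) defines a closed subspace of codimension at most $n=s_0\varrho^{-p}$. The projection of each $k(\pi,\cdot)$ onto it has norm $O(\varrho^\nu)$. Hence $\sum_{i>n}\lambda_i(\Gamma_\mu)=O(\varrho^{2\nu})$ for every $\mu$, which gives $\lambda_n^\star=O(n^{-1-2\nu/p})$. The upper bound follows from $d_T(f)\le m$ and (11) with $n=\lceil(G^2T)^{p/(2\nu+2p)}\rceil$.

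For the lower bound, we use disjoint bumps as in Bull (2011). A fixed smooth bump rescaled to a cube of side $\varrho$ has RKHS norm $O(\varrho^{-\nu})$, by the Fourier characterization in Appendix A. So for every $n$ there are $n$ nonnegative functions $\psi_i$ of norm at most one and common height $h_n=\Omega(n^{-\nu/p})$, with disjoint supports that avoid the origin.

Let $\mu$ put mass $1/2$ at the origin and $1/(2n)$ at a peak of each bump. The covariance matrix of the bumps is
$$h_n^2\Big(\frac I{2n}-\frac{\mathbf 1\mathbf 1^\top}{4n^2}\Big)\succeq\frac{h_n^2}{4n}I.$$
For $n=\min\{m,\lfloor(G^2T)^{p/(2\nu+2p)}\rfloor\}$, inequality (12) gives $d_T(f)=\Omega(n)$. ∎

### C.3 Proof of Theorem 4.3

**Upper bound.** Use the profile in Proposition 2.6(b). Since $H=G$ and $\Lambda=O(1)$, condition (3) holds when $G\eta$ is small enough. Moreover,
$$\sum_{n\le T}w_n=O\big(GT^{1-\nu/p}+G\log(2T)\big),\qquad n_0=O(G^{p/\nu}).$$
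Theorem 3.5 with $\delta=1/(2T)$ gives $\mathbb ER^T\le\mathcal R+G+\eta T$. Proposition 4.2 then proves (b). For fixed $G$, the larger values of $\eta$ are covered by (4).

**Lower bound.** Every $f\in\mathcal F$ arises from an admissible game. Take one follower who chooses $x$ in the ball of radius $G+\eta$ in $\mathbb R^m$, with utility $-\frac12\|x-f(\pi)\|^2$, and let $\varphi(\pi,x)=x$. This game is concave and $1$-strongly monotone, and $x^\star(\pi)=f(\pi)$. We treat the three terms of $\Psi$ in turn.

The first follows from Theorem 4.1 and Proposition 4.2.

For the second, take $2T$ disjoint bumps, an exact follower, and $\theta^\star=-\mathbf 1/\sqrt m$. Under $f=0$, the leader visits at most $T$ of the supports. Hence some support $i$ is never visited with probability at least $1/2$. Under $f=G\psi_i\mathbf 1/\sqrt m$, the interaction has the same law until that support is first visited. The expected regret is thus at least $GTh_{2T}/2=\Omega(GT^{1-\nu/p})$.

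For the third, take $f=0$ and a unit vector $\theta^\star$, and let the follower return $x^t=\eta\theta^\star$. Then $R^T=\eta T$.

The largest of the three terms is at least $\Psi/3$, which proves (a). ∎
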